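# Sharp Dimension Estimates for the Failure of Error Bounds in the Monotone Nonlinear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be monotone on $\mathbb R^n$ and locally Hölder continuous of order $\alpha\in[0,1]$, where order $0$ means continuous. We study the vectors $q$ for which the complementarity problem for $F+q$ is solvable, but its natural residual is not a local error bound with exponent $\theta$. For $0<\theta\le(1+\alpha)/2$, these vectors form a set of Hausdorff dimension at most
$$n-\frac{1+\alpha-2\theta}{1+\alpha-(1-\alpha)\theta}.$$
For strongly monotone $F$ and $1/(2-\alpha)<\theta\le(1+\alpha)/2$, the estimate improves to $n-(1+\alpha-2\theta)/(\alpha\theta)$. For every $n\ge2$ we construct maps that attain each estimate for all such $\theta$ at once. For continuous monotone maps, the first formula with $\alpha=0$ is also the sharp estimate for a global error bound of Mangasarian–Ren type.

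## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$ and $q\in\mathbb R^n$, the nonlinear complementarity problem NCP$(q)$ asks for an $x$ with
$$x\ge0,\qquad F(x)+q\ge0,\qquad x\cdot(F(x)+q)=0. \tag{1}$$
Its solution set is denoted by $X(q)$. With $w=F(x)+q$, two standard residuals are
$$r_q(x):=\|x-(x-w)_+\|=\|\min(x,w)\|,\qquad s_q(x):=\|(-x,-w,x\cdot w)_+\|.$$

Mangasarian and Ren [8] showed that $r_q$ is a global error bound when $F$ is strongly monotone and Lipschitz continuous; see also [12]. They showed that $s_q+s_q^{1/2}$, which comes from the linear theory [9], is a global error bound under strong monotonicity without Lipschitz continuity. They asked whether merely monotone problems have even local error bounds.

For an individual problem the answer can be negative. If $n=1$, $q=0$ and $F(x)=\operatorname{sign}(x-1)\exp(-1/(x-1)^2)$, then no power of either residual bounds the error. We determine how often such failures can occur when $F$ is fixed and $q$ varies. Let $E_\theta$ be the set of $q$ for which (1) is solvable but $r_q^\theta$ is not a local error bound. Put
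$$d(\alpha,\theta):=\frac{1+\alpha-2\theta}{1+\alpha-(1-\alpha)\theta},\qquad d^*(\alpha,\theta):=\frac{1+\alpha-2\theta}{\alpha\theta}.$$
For $n\ge2$ and maps that are locally Hölder continuous of order $\alpha$, we prove the following.

| Assumption on $F$ in $\mathbb R^n$ | Exponent | Largest possible dimension of $E_\theta$ |
|---|---|---|
| monotone | $0<\theta\le\frac{1+\alpha}2$ | $n-d(\alpha,\theta)$ |
| strongly monotone | $\frac1{2-\alpha}<\theta\le\frac{1+\alpha}2$ | $n-d^*(\alpha,\theta)$ |

The first formula gives $n-1+\theta$ for Lipschitz maps and $n-1+\theta/(1-\theta)$ for continuous maps. The remaining exponents are elementary. The argument of [8] shows that $E_\theta$ is empty for strongly monotone $F$ and $\theta\le1/(2-\alpha)$. For $\theta>(1+\alpha)/2$, the set $E_\theta$ can have interior points.

Local error bounds for every $q$ are known for affine maps [14], and Hölder bounds on compact sets are known for polynomial maps [13]. Generic properties of smooth complementarity problems go back to Saigal and Simon [15], and generic nondegeneracy in convex optimization is treated in [4]. Monotone operators are differentiable almost everywhere [11] and locally of bounded variation [1].

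The closest dimension result we know is that of Buczolich and Seuret [2]. For a convex function of $n$ variables and $0\le\theta\le1$, the points of pointwise Hölder exponent $1+\theta$ have dimension at most $n-1+\theta$, and this is attained. Our formula for $\alpha=1$ is the counterpart of theirs. For $\alpha<1$ there is a second source of error, which has no unconstrained counterpart: a small step off a face of the orthant can change $F$ by much more than the length of the step. The formulas above describe how this effect combines with flatness of $F$ along the face.

Section 2 proves the upper estimates, the main step being the integral inequality of Proposition 2.1. Section 3 constructs the extremal maps. Section 4 treats the residual $s_q$ for continuous monotone maps.

We use the following notation. Norms are Euclidean unless marked otherwise, $e_i$ is a coordinate vector, $B_R$ is the closed ball of radius $R$ about the origin, and $\dim$ is Hausdorff dimension. Vector inequalities, $\min$ and $(\cdot)_+$ act componentwise. The letter $C$ denotes constants that may change from line to line.

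A set of pairs $(x,w)$ is monotone if $(x-x')\cdot(w-w')\ge0$ for any two of its members. A map is monotone if its graph is, and strongly monotone if it stays monotone after some positive multiple of the identity is subtracted. For $0<\alpha\le1$, a map is of class $C^\alpha$ if on each bounded set $\|F(x)-F(x')\|\le L\|x-x'\|^\alpha$ for some $L$. Thus $\alpha=1$ means locally Lipschitz. Class $C^0$ means continuous.

## 2 The Error Bound $r_q(x)^\theta$

**Definition 2.1** Let $0<\theta\le1$ and $X(q)\ne\emptyset$. The function $r_q^\theta$ is a **local error bound** if there are $\tau,\varepsilon>0$ such that
$$\operatorname{dist}(x,X(q))\le\tau\,r_q(x)^\theta\quad\text{whenever } r_q(x)\le\varepsilon.$$
The **exceptional set** $E_\theta$ consists of all $q$ with $X(q)\neq\emptyset$ for which this fails.

We first dispose of failures at infinity. Let $\Omega$ be the open set of all $q$ such that $F(\hat x)+q>0$ for some $\hat x\ge0$. We use three standard facts about continuous monotone maps [5, Sections 2.3 and 2.4]. The set $X(q)$ is convex. It is nonempty for $q\in\Omega$. If $F$ is strongly monotone, it is a single point for every $q$, and hence $\Omega=\mathbb R^n$.

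**Lemma 2.1** *Let $F$ be continuous and monotone. The set of $q\notin\Omega$ with $X(q)\ne\emptyset$ has dimension at most $n-1$. For $q\in\Omega$, the set $\{x: r_q(x)\le\varepsilon\}$ is bounded for some $\varepsilon>0$.*

**Proof.** If $X(q)\neq\emptyset$ and $q'>q$, then $q'\in\Omega$. So the first set contains no two points with $q'>q$. The orthogonal projection along $(1,\dots,1)$ is therefore injective on it, with a Lipschitz inverse.

Now let $q\in\Omega$, with $\hat x$ as above, and put $u=\min(x,F(x)+q)$. The vectors $x'=x-u$ and $w'=F(x)+q-u$ are nonnegative and orthogonal. For small $\|u\|$, the components of $\hat w=F(\hat x+u)+q-u$ lie between two positive constants. Monotonicity at $x$ and $\hat x+u$ gives $(x'-\hat x)\cdot(w'-\hat w)\ge0$. Hence $x'\cdot\hat w\le\hat x\cdot\hat w$, which bounds $x'$ and $x$. Q.E.D.

We next work near one face of the orthant. Split the coordinates as $x=(z,y)\in\mathbb R^k\times\mathbb R^m$ with $m\ge1$, and split $F=(H,G)$ in the same way. Call $F$ **coercive** if $G(z,y)\cdot y/\|y\|\to\infty$ as $\|y\|\to\infty$, uniformly for $\|z\|\le1$. For a continuous coercive map and $\|z\|\le1$, Brouwer's theorem shows that $G(z,y)=p$ has a solution $y$ for each $p$. These solutions are bounded when $p$ is bounded.

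For $k=1$ and $0<\varepsilon\le1$, define
$$W(\varepsilon,p):=\min\{H(\varepsilon,y)-H(-\varepsilon,y')\;:\;G(\varepsilon,y)=G(-\varepsilon,y')=p\}.$$
This function is nonnegative by monotonicity, and it is lower semicontinuous in $p$. Hölder continuity bounds the change of $H$ when $y$ is held fixed. The next result shows that the same bound holds on average when $G$ is held fixed.

**Proposition 2.1** *Let $k=1$ and $0<\alpha<1$. Let $F$ be monotone, coercive and of class $C^\alpha$. For $1\le\sigma<1/\alpha$ and $M>0$ there is a constant $C$ such that*
$$\int_{B_M}W(\varepsilon,p)^\sigma\,dp\le C\varepsilon^{\alpha\sigma}\qquad(0<\varepsilon\le1).$$

**Proof.** *Step 1. Smoothing.* Choose $R$ so that
$$G(z,y)\cdot y>(M+1)\|y\| \tag{2}$$
for $|z|\le1$ and $\|y\|=R$. By monotonicity, (2) also holds for $\|y\|\ge R$. Let $L$ bound both $\|F\|$ and the Hölder constant of $F$ on $[-1,1]\times B_R$.

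It suffices to treat smooth, strongly monotone $F$, provided that $C$ depends only on $m,\alpha,\sigma,M,L$. Indeed, mollify a general $F$ and add a small multiple of the identity. The resulting maps converge to $F$ uniformly on bounded sets, and eventually admit the same $R$ and a common $L$. By compactness, $W$ is at most the lower limit of the corresponding functions, and Fatou's lemma applies.

*Step 2. Linear interpolation.* Fix $\varepsilon$ with $2L\varepsilon^\alpha\le1$, and put $\Gamma=L\varepsilon^{1+\alpha}$. For $|u|\le1$ let
$$\Phi(u,p):=\varepsilon H(\varepsilon u,y),\quad\text{where } G(\varepsilon u,y)=p.$$
Then $\Phi$ is nondecreasing in $u$, and $\Phi(u,p)-\Phi(-u,p)=\varepsilon W(u\varepsilon,p)$ for $u>0$. Define
$$f(y):=\varepsilon H(0,y),\qquad g_u(y):=\tfrac{1+u}2G(\varepsilon,y)+\tfrac{1-u}2G(-\varepsilon,y)=g_0(y)+u\,v(y).$$
Each $g_u$ is smooth and strongly monotone, and hence a diffeomorphism of $\mathbb R^m$. By (2), if $\|p\|\le M+1$, the solutions of $g_u(y)=p$ and of $G(\varepsilon u,y)=p$ lie in $B_R$. On $B_R$ we have $\|v\|\le L\varepsilon^\alpha$ and $|\varepsilon H(\varepsilon u,y)-f(y)|\le\Gamma$.

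For $y,y'\in B_R$ and $|u|,|u'|\le1$, monotonicity of $F$ now gives
$$(u-u')(f(y)-f(y'))+(a-a')\cdot(y-y')+4\Gamma\ge0, \tag{3}$$
where $a=G(\varepsilon u,y)$ and $a'=G(\varepsilon u',y')$. The left side is affine in $(u,a)$ and in $(u',a')$. So (3) remains true with $a=g_u(y)$, or $a'=g_{u'}(y')$, or both.

Let $0<\rho\le1/10$ satisfy $\rho^\alpha\le1/2$. Taking $a=a'=p$ and $u'=u\mp\rho$ in (3), we find that if $g_u(y)=p\in B_{M+1}$ and $|u|\le1-\rho$, then
$$\Phi(u-\rho,p)-5\Gamma/\rho\;\le\; f(y)\;\le\;\Phi(u+\rho,p)+5\Gamma/\rho. \tag{4}$$

Let $Q(u,y;u',y')$ be the left side of (3) with $a=g_u(y)$ and $a'=g_{u'}(y')$. It is a nonnegative affine function of $u\in[-1,1]$, with slope
$$S(y,y'):=f(y)-f(y')+v(y)\cdot(y-y').$$
Consequently
$$|S(y,y')|\le2Q(u,y;u',y')\quad\text{for } |u|\le\tfrac12. \tag{5}$$

*Step 3. A large increment of $\Phi$ near $u=0$ forces one near every $t\in[-\frac14,\frac14]$.* Let $\|p\|\le M+L\varepsilon^\alpha$ and $|t|\le1/4$. Define $y_1,y_2,y_3$ and $p_t$ by
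$$g_{-2\rho}(y_1)=g_{2\rho}(y_2)=p,\qquad p_t=g_{t-2\rho}(y_1)=g_{t+6\rho}(y_3).$$
Since $p_t=p+t\,v(y_1)$, we have $\|p_t\|\le M+2L\varepsilon^\alpha$. Write $f_i=f(y_i)$, $v_i=v(y_i)$ and
$$\begin{aligned}
Q_{12}&:=Q(-2\rho,y_1;2\rho,y_2)=4\rho(f_2-f_1)+4\Gamma,\\
Q_{13}&:=Q(t-2\rho,y_1;t+6\rho,y_3)=8\rho(f_3-f_1)+4\Gamma,\\
Q_{23}&:=Q(t+2\rho,y_2;t+6\rho,y_3)=4\rho(f_3-f_2)+t(v_2-v_1)\cdot(y_2-y_3)+4\Gamma.
\end{aligned}$$
By (5),
$$|(v_2-v_1)\cdot(y_2-y_3)|=|S(y_1,y_2)-S(y_1,y_3)+S(y_2,y_3)|\le2(Q_{12}+Q_{13}+Q_{23}).$$
Adding the formulas for $Q_{12}$ and $Q_{23}$ therefore gives
$$Q_{12}+Q_{23}\le\tfrac12Q_{13}+6\Gamma+\tfrac12(Q_{12}+Q_{13}+Q_{23}).$$
As $Q_{23}\ge0$, it follows that $Q_{12}\le2Q_{13}+12\Gamma$. Equivalently, $f_2-f_1\le4(f_3-f_1)+4\Gamma/\rho$. Four applications of (4) yield
$$\varepsilon W(\rho\varepsilon,p)\le4\Delta(t,p_t)+54\Gamma/\rho,\quad\text{where }\Delta(t,p'):=\Phi(t+7\rho,p')-\Phi(t-3\rho,p'). \tag{6}$$

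*Step 4. Integration.* For fixed $y$, the Jacobian determinant $\det Dg_{t-2\rho}(y)$ is a polynomial in $t$ of degree at most $m$, positive on $[-\frac14,\frac14]$. All norms on the polynomials of degree at most $m$ are equivalent, so
$$\det Dg_{-2\rho}(y)\le C_m\int_{-1/4}^{1/4}\det Dg_{t-2\rho}(y)\,dt.$$
Let $B$ and $B'$ be the balls of radii $M+L\varepsilon^\alpha$ and $M+2L\varepsilon^\alpha$. Change variables from $p$ to $y_1$, apply this inequality and (6), and then change variables from $y_1$ to $p_t$. The result is
$$\begin{aligned}
\int_B\big(\varepsilon W(\rho\varepsilon,p)-54\Gamma/\rho\big)_+^\sigma\,dp
&\le4^\sigma C_m\int_{B'}\int_{-1/4}^{1/4}\Delta(t,p')^\sigma\,dt\,dp'\\
&\le10\cdot4^\sigma C_m\,\rho\int_{B'}\big(\varepsilon W(\varepsilon,p')\big)^\sigma dp'.
\end{aligned}$$
The last step uses $0\le\Delta\le\varepsilon W(\varepsilon,p')$ and $\int\Delta\,dt\le10\rho\,\varepsilon W(\varepsilon,p')$. Both hold because $\Phi$ is nondecreasing in $u$.

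Let $N(\varepsilon)$ be the $L^\sigma$ norm of $W(\varepsilon,\cdot)$ on the ball of radius $M+2L\varepsilon^\alpha$. Since $2\rho^\alpha\le1$, we have proved
$$N(\rho\varepsilon)\le C_1\rho^{1/\sigma}N(\varepsilon)+C_2\varepsilon^\alpha/\rho,$$
with $C_1,C_2$ independent of $\rho$ and $\varepsilon$. Because $1/\sigma>\alpha$, we can fix $\rho$ so small that $C_1\rho^{1/\sigma}\le\rho^\alpha/2$. Start from a fixed admissible $\varepsilon_0$, where $W\le2L$. Iteration bounds $N(\varepsilon)/\varepsilon^\alpha$ along $\varepsilon=\rho^i\varepsilon_0$. The other values of $\varepsilon$ follow because $W$ is nondecreasing in $\varepsilon$ and at most $2L$. Q.E.D.

**Remark.** Changing variables along a linear interpolation of monotone maps is a device familiar from optimal transport [10]. Below we also use the partial inverse of a monotone map [16] and Campanato's iteration of affine approximations [3].

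**Lemma 2.2** *Let a monotone set $\mathcal M\subset\mathbb R^n\times\mathbb R^n$ contain pairs $(\pm e_i,w_i^\pm)$ with $e_i\cdot(w_i^+-w_i^-)\le1$ for $i=1,\dots,n$. Then there is an affine map $\ell$ such that $\|w-\ell(u)\|_\infty\le9/2$ for all $(u,w)\in\mathcal M$ with $\|u\|_1\le1/2$.*

**Proof.** Write $w_i^\pm=b_i\pm a_i$. The hypotheses are unchanged if we subtract from $w$ an affine function of $u$ with skew-symmetric linear part. So we may assume that $(b_i)_i=0$ and $(a_i)_j=(a_j)_i$ for all $i,j$. Also $0\le(a_i)_i\le1/2$. For $i\ne j$ and $\lambda,\mu\in\{-1,1\}$, monotonicity at $\lambda e_i$ and $\mu e_j$ gives
$$\lambda(b_j)_i+\mu(b_i)_j+2\lambda\mu(a_i)_j\le(a_i)_i+(a_j)_j\le1.$$
Averaging pairs of these inequalities gives $|(b_i)_j|\le1$ and $|(a_i)_j|\le1/2$. Thus $\|w_i^\pm\|_\infty\le3/2$. Given $(u,w)$, choose $i$ and a sign so that $\pm e_i\cdot w=\|w\|_\infty$. Then
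$$\tfrac12\|w\|_\infty\le w\cdot(\pm e_i-u)\le w_i^\pm\cdot(\pm e_i-u)\le\tfrac94 .$$
Q.E.D.

**Proposition 2.2** *Let $F=(H,G)$ be monotone and of class $C^\alpha$, with $k\ge0$, and let $0<\theta<(1+\alpha)/2$. Put $d=d(\alpha,\theta)$. If $F$ is strongly monotone and $\theta>1/(2-\alpha)$, we may put $d=d^*(\alpha,\theta)$ instead. There is a set $Z\subset\mathbb R^m$ with $\dim Z\le m-d$ such that, whenever $G(0,\bar y)=p\notin Z$,*
$$\|y-\bar y\|\le C\|(z,G(z,y)-p)\|^\theta \tag{7}$$
*for some $C$ and all $(z,y)$ near $(0,\bar y)$. If $\alpha=0$, then also, for $y$ near $\bar y$,*
$$\|y-\bar y\|\le C\|G(0,y)-p\|^{\theta/(1-\theta)}. \tag{8}$$

**Proof.** The case $\alpha=1$ follows from the others by letting $\alpha\uparrow1$, so assume $\alpha<1$. By taking countable unions, it suffices to treat $\|\bar y\|<R$ and $p\in B_M$. Add to $G$ the monotone Lipschitz map $y-\Pi(y)$, where $\Pi$ is the projection onto $B_R$. This changes nothing near $(0,\bar y)$ and preserves the hypotheses. It also makes $F$ coercive, because $G(z,y)\cdot y\ge G(z,0)\cdot y$.

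Let $T$ be a Borel map with $G(0,T(p))=p$. For $i\le k$, let $W_i$ be the function $W$ of the monotone map $(z_i,y)\mapsto(H_i,G)(z_ie_i,y)$. If $d=d^*(\alpha,\theta)$, put $h=1$. Otherwise put $h=1-d$, so that
$$\frac1h=\frac1\theta-\frac{1-\alpha}{1+\alpha}. \tag{9}$$
In both cases $\theta\le h\le1$. For a small constant $c\in(0,1)$, define
$$\delta_j=2^{-j},\qquad\eta_j=c\,\delta_j^{1/h},\qquad\varepsilon_j=c^2\delta_j^{1/\theta}\le\eta_j .$$
Call $p\in B_{M+1}$ *good at level $j$* if
$$\varepsilon_jW_i(\varepsilon_j,p)\le\eta_j\delta_j\qquad(i=1,\dots,k), \tag{10}$$
$$e_l\cdot\big(T(p+\eta_je_l)-T(p-\eta_je_l)\big)\le\delta_j\qquad(l=1,\dots,m). \tag{11}$$
We claim that the points that are not good have measure $O(\eta_j^{d'})$ for every $d'<d$.

*Case 1: $d=d(\alpha,\theta)$.* The function $e_l\cdot T$ is locally bounded and nondecreasing in the direction $e_l$. So the left side of (11) is nonnegative and has integral $O(\eta_j)$. Hence (11) fails on a set of measure $O(\eta_j/\delta_j)=O(\eta_j^d)$.

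If $\alpha=0$, then (10) reads $W_i\le1/c$, which holds on all of $B_{M+1}$ for small $c$. If $\alpha>0$, then (9) gives $\varepsilon_j^{1+\alpha}/(\eta_j\delta_j)=C\eta_j^{\alpha d}$. By Proposition 2.1 and Markov's inequality, (10) fails on a set of measure $O(\eta_j^{\alpha\sigma d})$ for each $\sigma\in[1,1/\alpha)$.

*Case 2: $d=d^*(\alpha,\theta)$.* Here $\alpha>0$ and $T$ is Lipschitz, so (11) always holds for small $c$. Again $\varepsilon_j^{1+\alpha}/(\eta_j\delta_j)=C\eta_j^{\alpha d}$, and (10) is handled as in Case 1. This proves the claim.

Let $Z_j$ consist of the $p\in B_M$ that have no point good at level $j$ within distance $\eta_j/(4n)$. Take a maximal disjoint family of balls of this radius centered in $Z_j$. It has $O(\eta_j^{d'-m})$ members, and the doubled balls cover $Z_j$. Since $\eta_j$ decreases geometrically, the set $Z$ of points lying in infinitely many $Z_j$ has dimension at most $m-d'$ for every $d'<d$. Thus $\dim Z\le m-d$.

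Let $p\in B_M\setminus Z$. For all large $j$ there is a good point $p_j$ with $\|p_j-p\|\le\eta_j/(4n)$. As $(z,y)$ varies, the pairs
$$u=\Big(\frac z{\varepsilon_j},\frac{G(z,y)-p_j}{\eta_j}\Big),\qquad w=\Big(\frac{\varepsilon_jH(z,y)}{\eta_j\delta_j},\frac y{\delta_j}\Big)$$
form a monotone set. By (10) and (11), it satisfies the hypothesis of Lemma 2.2. Write $\xi=(z,G(z,y)-p)$. We obtain affine maps $\ell_j$ such that
$$\|y-\ell_j(\xi)\|\le C\delta_j\quad\text{whenever }\|\xi\|\le\varepsilon_j/(4n). \tag{12}$$

Every small $\xi$ arises from some $(z,y)$. Comparing (12) at levels $j$ and $j+1$ shows that the linear parts of $\ell_j$ and $\ell_{j+1}$ differ by $O(\delta_j/\varepsilon_j)$. This ratio grows geometrically because $\theta<1$. Hence the linear part of $\ell_j$ is itself $O(\delta_j/\varepsilon_j)$. Applying (12) to $(z,y)$ and to $(0,\bar y)$ gives $\|y-\bar y\|\le C\delta_j$ whenever $\|\xi\|\le\varepsilon_j/(4n)$. This is (7).

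For $z=0$, the lemma gives (12) on the larger ball $\|\xi\|\le\eta_j/(4n)$. If $\alpha=0$, then $h=\theta/(1-\theta)<1$, and the same argument with $\eta_j$ in place of $\varepsilon_j$ gives (8). Q.E.D.

**Theorem 2.1** *Let $F:\mathbb R^n\to\mathbb R^n$ be monotone and of class $C^\alpha$, where $0\le\alpha\le1$.*

1. *If $0<\theta\le(1+\alpha)/2$, then $\dim E_\theta\le n-d(\alpha,\theta)$.*
2. *Let $F$ be strongly monotone. Then $E_\theta=\emptyset$ for $0<\theta\le1/(2-\alpha)$, and $\dim E_\theta\le n-d^*(\alpha,\theta)$ for $1/(2-\alpha)<\theta\le(1+\alpha)/2$.*

**Proof.** The dimension estimates are trivial at $\theta=(1+\alpha)/2$, so let $\theta$ be smaller. Let $d<1$ be the relevant one of $d(\alpha,\theta)$ and $d^*(\alpha,\theta)$. For each nonempty $J\subset\{1,\dots,n\}$, let $Z^J$ be the set given by Proposition 2.2 for the splitting $y=x_J$. Then
$$A:=\bigcup_J\{q:-q_J\in Z^J\} \tag{13}$$
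has dimension at most $n-d$. By Lemma 2.1, it suffices to show that $E_\theta\cap\Omega\subset A$.

Let $q\in E_\theta\cap\Omega$. There are points $x^i$ with $r_q(x^i)\to0$ and $\operatorname{dist}(x^i,X(q))>i\,r_q(x^i)^\theta$. By Lemma 2.1 we may assume that $x^i\to\bar x\in X(q)$. We may also assume that $J=\{l:F_l(x^i)+q_l<x_l^i\}$ is independent of $i$. In the corresponding splitting,
$$r_q(x^i)=\|(z^i,G(z^i,y^i)+q_J)\|,\qquad\bar x=(0,\bar y),\qquad G(0,\bar y)=-q_J .$$
If $J$ is empty, then $\|x^i-\bar x\|=r_q(x^i)$. If $J$ is nonempty and $-q_J\notin Z^J$, then (7) gives $\|x^i-\bar x\|\le Cr_q(x^i)^\theta$ for large $i$. Both contradict the choice of $x^i$. Hence $q\in A$.

Finally, let $F$ be strongly monotone and $X(q)=\{\bar x\}$. We argue as in [8]. With $u=\min(x,F(x)+q)$, complementarity gives $(x-\bar x-u)\cdot(F(x)-F(\bar x)-u)\le0$. Therefore
$$\|x-\bar x\|^2\le Cr_q(x)\big(\|x-\bar x\|+\|F(x)-F(\bar x)\|\big).$$
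On the bounded set of Lemma 2.1, the right side is at most $Cr_q(x)\|x-\bar x\|^\alpha$. So $r_q^{1/(2-\alpha)}$ is a local error bound. Q.E.D.

## 3 Maps with the Largest Exceptional Sets

We now show that neither dimension estimate can be improved. The examples are built in the plane from thin blocks, on each of which the map is skew-symmetric near the center. The blocks are placed along a Cantor set in the face $z=0$.

We use the following estimate [6, Example 4.6]. Suppose a Cantor set is built from nested closed intervals whose lengths tend to zero. Suppose each interval of level $j-1$ contains $M_j\ge2$ intervals of level $j$, separated by gaps of length at least $\beta_j$, where $\beta_j$ is strictly decreasing. Then the set has dimension at least
$$\liminf_{j\to\infty}\frac{\log(M_1\cdots M_{j-1})}{-\log(M_j\beta_j)}. \tag{14}$$

**Lemma 3.1** *Let $0\le\alpha\le\nu\le1$, $\nu>0$ and $\kappa>0$. There are a bounded continuous monotone map $(H,G)$ on $\mathbb R^2$ with a finite global Hölder constant of order $\alpha$, a compact set $Y\subset(0,1)$, and numbers $\delta_j\downarrow0$ with the following properties.*

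1. *$G$ is constant on each of the half-planes $y\le0$ and $y\ge1$.*
2. *For every $c\ge0$, the set $\{G(0,y)+cy:y\in Y\}$ has dimension at least $\nu/(1+\kappa)$.*
3. *Suppose that either*
$$c=0,\quad\omega=1+\kappa+\frac{1-\alpha\nu}{1+\alpha},\qquad\text{or}\qquad c>0,\quad\nu<1,\quad\omega=1+\frac{1-\alpha\nu}{1+\alpha}.$$
*Let $\bar y\in Y$ and $y_j=\bar y+\delta_j/4$. For all large $j$ there is a $z_j$ with*
$$G(z_j,y_j)+cy_j=G(0,\bar y)+c\bar y,\qquad|z_j|\le\delta_j^{\omega-o(1)}.$$

**Proof.** *The block.* Let $\pi(t)=\max(-3,\min(3,t))$. For $x\in\mathbb R^2$ put
$$P(x):=\min\{1,(3-\|x\|)_+\}\,(x_2,-x_1)-3\min\{1,(2-\|x\|)_+\}\,x,$$
$$\Psi(x):=3(\pi(x_1),\pi(x_2))+P(x).$$
Then $P$ vanishes for $\|x\|\ge3$, and $\Psi(x)=(x_2,-x_1)$ on the unit disc.

The Lipschitz map $\Psi$ is monotone, because the symmetric part of its Jacobian is positive semidefinite almost everywhere. Indeed, for $\|x\|<2$ the map is the sum of a skew-symmetric linear map and the gradient of a convex radial function. For $2<\|x\|<3$ the symmetric part is at least $(3-\|x\|)I$. For $\|x\|>3$ it is diagonal and nonnegative.

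*The Cantor set.* Put $\delta_j=2^{-(j+j_0)!}$ for $j\ge0$. For $j\ge1$ put
$$\gamma_j=\delta_j^\nu,\qquad t_j=\delta_j^{(1+\nu)/(1+\alpha)},\qquad a_j=\delta_{j-1}^\kappa,\qquad M_j=\Big\lfloor\frac{\delta_{j-1}}{12\gamma_j}\Big\rfloor,$$
where $j_0$ is so large that every $M_j\ge2$. Note that
$$t_j\le\delta_j\le\gamma_j\le t_j^\alpha,\qquad t_j^{1+\alpha}=\gamma_j\delta_j,\qquad a_j=\delta_j^{o(1)},\qquad M_j=\delta_j^{-\nu+o(1)}.$$
The intervals of level $j$ will have length $\delta_j/2$. There is one interval of level $0$, centered at $1/2$. Divide each interval of level $j-1$ into $M_j$ equal pieces. Their midpoints are the centers of the intervals of level $j$, and they are at least $6\gamma_j$ apart. Let $Y$ be the set of points that lie in an interval of every level.

*The map.* With sums taken over the centers $b$ of level $j$, define
$$\Lambda_j(u,v):=\Big(3\pi(u),\;3\sum_b\pi(v-b/\delta_j)\Big)+\sum_bP(u,v-b/\delta_j),$$
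$$(H_j,G_j)(z,y):=a_j\operatorname{diag}(t_j^\alpha,\gamma_j)\,\Lambda_j(z/t_j,y/\delta_j).$$
The strips $|v-b/\delta_j|<3$ are disjoint. On each of them $\Lambda_j$ is a translate of $\Psi$ plus a constant. Elsewhere its Jacobian is diagonal and nonnegative almost everywhere. So $\Lambda_j$ is monotone. Since $t_j^{1+\alpha}=\gamma_j\delta_j$, the map $(H_j,G_j)$ is monotone too.

The staircase $\gamma_j\sum_b\pi((y-b)/\delta_j)$ is bounded uniformly in $j$. On an interval of length $l$ it varies by at most
$$2\gamma_j\min(l/\delta_j,6)+l. \tag{15}$$
As $\gamma_j\le\delta_j^\alpha$, its Hölder constant is also bounded uniformly in $j$. The remaining part of $(H_j,G_j)/a_j$ has size $O(t_j^\alpha)$ and Lipschitz constant $O(t_j^{\alpha-1})$. Thus both the supremum and the Hölder constant of $(H_j,G_j)$ are $O(a_j)$. The sum
$$(H,G):=\sum_{j\ge1}(H_j,G_j)$$
is therefore bounded, continuous, monotone and Hölder of order $\alpha$. It has property 1.

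*Property 2.* Each $G_i(0,\cdot)$ is nondecreasing. The function $G_j(0,\cdot)$ is constant on each interval of level $j$ and rises by $\beta_j=18a_j\gamma_j$ from one such interval to the next. So the images of these intervals under $G(0,\cdot)$ are separated by gaps of length at least $\beta_j$. Now $M_j\beta_j$ is comparable to $\delta_{j-1}^{1+\kappa}$, and $M_{j-1}=\delta_{j-1}^{-\nu+o(1)}$. Hence (14) gives property 2 for $c=0$. It follows for $c>0$ because $G(0,y)$ is a Lipschitz function of $G(0,y)+cy$.

*Property 3.* Consider the rectangle $|z|\le t_j/2$, $|y-\bar y|\le\delta_j/4$. For $i\le j$, it lies in the rescaled unit disc of a block of level $i$. There $G_i$ equals a constant minus $a_i\gamma_iz/t_i$. For $i>j$, (15) and $\gamma_i\le\delta_j$ show that $G_i$ varies by $O(a_i\delta_j)$ on the rectangle. Also $\sum_{i>j}a_i=O(\delta_j^\kappa)$. So for $|z|\le t_j/2$,
$$G(z,y_j)+cy_j-G(0,\bar y)-c\bar y=-K_jz+O(c\delta_j+\delta_j^{1+\kappa}),$$
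where $K_j=\sum_{i\le j}a_i\gamma_i/t_i$.

We have $K_jt_j\ge a_j\gamma_j=\delta_j^{\nu+o(1)}$, which dominates the error term in both cases. For large $j$ the left side therefore changes sign on $[-t_j/2,t_j/2]$. At a zero $z_j$,
$$|z_j|\le C(c\delta_j+\delta_j^{1+\kappa})\frac{t_j}{a_j\gamma_j}=\delta_j^{\omega-o(1)}.$$
Q.E.D.

**Theorem 3.1** *Let $n\ge2$.*

1. *For each $\alpha\in[0,1]$ there is a monotone $F:\mathbb R^n\to\mathbb R^n$ of class $C^\alpha$ such that*
$$\dim E_\theta=n-d(\alpha,\theta)\quad\text{for all }0<\theta\le\tfrac{1+\alpha}2.$$
2. *For each $\alpha\in(0,1)$ there is a strongly monotone $F:\mathbb R^n\to\mathbb R^n$ of class $C^\alpha$ such that*
$$\dim E_\theta=n-d^*(\alpha,\theta)\quad\text{for all }\tfrac1{2-\alpha}<\theta\le\tfrac{1+\alpha}2.$$

**Proof.** By Theorem 2.1, only the lower estimates are needed. First let $n=2$. For part 1, put $c=0$ and enumerate the pairs $(\nu_l,\kappa_l)$, $l\ge1$, with $\nu_l=1$ and $\kappa_l>0$ rational. For part 2, put $c=1$ and enumerate the rational pairs with $\alpha<\nu_l<1$ and $\kappa_l>0$.

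Let $F^l$ and $Y_l$ be given by Lemma 3.1. Choose $\mu_l>0$ so that the supremum and the Hölder constant of $\mu_lF^l$ are at most $2^{-l}$. Define
$$F(z,y):=c\,(z,y)+\sum_{l\ge1}\mu_lF^l(z,y-l).$$
This map has the required monotonicity and regularity. On the strip $l\le y\le l+1$, property 1 shows that $F_2$ equals $\mu_lF_2^l(z,y-l)+cy$ plus a constant. So properties 2 and 3 apply there, with $c/\mu_l$ in place of $c$. Let $\omega_l$ be the resulting exponent.

Take $\bar y\in l+Y_l$, $q_2=-F_2(0,\bar y)$ and any $q_1>2$. Since $F_1+q_1>0$ on the orthant and $F_2(0,\cdot)$ is nondecreasing,
$$X(q)=\{(0,y):y\ge0,\ F_2(0,y)=-q_2\}.$$
This is the single point $(0,\bar y)$ except for countably many values of $q_2$, which we discard. At the points $x^j=(z_j,y_j)$ given by property 3, we have, for large $j$,
$$r_q(x^j)=|z_j|\le\delta_j^{\omega_l-o(1)},\qquad\operatorname{dist}(x^j,X(q))\ge\delta_j/4 .$$
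Hence $q\in E_\theta$ if $\theta\omega_l>1$.

For $n>2$, put $F_i(x)=x_i$ for $i>2$. The same argument applies with arbitrary $q_3,\dots,q_n$, taking $x_i^j=(-q_i)_+$. Taking a product with an interval raises Hausdorff dimension by one. So property 2 gives
$$\dim E_\theta\ge n-1+\sup\Big\{\frac{\nu_l}{1+\kappa_l}:\theta\omega_l>1\Big\}.$$

In part 1, (9) shows that $\theta\omega_l>1$ is equivalent to $1/(1+\kappa_l)<1-d(\alpha,\theta)$. So the supremum is $1-d(\alpha,\theta)$. In part 2, the condition is equivalent to $\nu_l<1-d^*(\alpha,\theta)$. This threshold lies in $(\alpha,1]$, and $\kappa_l$ can be arbitrarily small. So the supremum is $1-d^*(\alpha,\theta)$. Q.E.D.

**Remark.** In part 2 the exceptional set appears abruptly. It is empty at $\theta=1/(2-\alpha)$ and has dimension greater than $n-1+\alpha$ for every larger $\theta$.

For $(1+\alpha)/2<\theta\le1$, the exceptional set can contain an open set. Choose $\beta\in(\alpha,2\theta-1)$, write $[z]^a=\operatorname{sign}(z)|z|^a$, and let
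$$F(z,y)=\big(z+[z]^\beta/\beta,\;y-[z]^{(1+\beta)/2}\big).$$
This map is of class $C^\alpha$. It is strongly monotone, because the symmetric part of its Jacobian is at least $I/2$ for $z\neq0$. For all $q_1>0>q_2$, the solution is $(0,-q_2)$. The point $(\varepsilon,-q_2+\varepsilon^{(1+\beta)/2})$ has residual $\varepsilon$, so $q\in E_\theta$.

## 4 The Error Bound $s_q(x)+s_q(x)^\theta$

The global bound of [8, Theorem 3.1] assumes strong monotonicity but no modulus of continuity. We now measure the cost of dropping strong monotonicity. Let $E_\theta^s$ be the set of $q$ with $X(q)\ne\emptyset$ for which there is no $\lambda$ such that
$$\operatorname{dist}(x,X(q))\le\lambda\big(s_q(x)+s_q(x)^\theta\big)\quad\text{for all }x\in\mathbb R^n. \tag{16}$$

**Theorem 4.1** *If $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, then*
$$\dim E^s_\theta\le n-1+\frac\theta{1-\theta}\qquad(0<\theta\le\tfrac12).$$
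*For each $n\ge2$ there is such a map for which equality holds for all these $\theta$.*

**Proof.** For the upper estimate we may assume $\theta<1/2$. Put $h=\theta/(1-\theta)$, and let $A$ be the set (13) for $\alpha=0$. It has dimension at most $n-1+h$. By Lemma 2.1, it suffices to prove (16) for $q\in\Omega\setminus A$.

Let $q^i\to q$ and $x^i\in X(q^i)$. Since $r_q(x^i)\le\|q^i-q\|$, a subsequence with constant support converges to some $\bar x\in X(q)$. Along it, (8) gives $\|x^i-\bar x\|\le C\|q^i-q\|^h$ for large $i$; this is trivial if the support is empty. Taking $q^i=q$ shows that the points of the convex set $X(q)$ are isolated. So $X(q)=\{\bar x\}$. Since the sequences were arbitrary and $\Omega$ is open, there are $C_0,\eta_0>0$ such that
$$\emptyset\ne X(q')\subset\{x':\|x'-\bar x\|\le C_0\|q'-q\|^h\}\quad\text{for }\|q'-q\|\le\eta_0 .$$

Given $x\ne\bar x$, put
$$\delta=\|x-\bar x\|,\qquad u=\frac{x-\bar x}\delta,\qquad\eta=\min\Big\{\eta_0,\Big(\frac\delta{2C_0}\Big)^{1/h}\Big\}.$$
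Choose $x'\in X(q-\eta u)$, so that $\|x'-\bar x\|\le\delta/2$. Let $w=F(x)+q$ and $w'=F(x')+q-\eta u$. The vectors $x',w'$ are nonnegative, orthogonal, and bounded independently of $x$. By monotonicity,
$$\frac{\eta\delta}2\le\eta\,u\cdot(x-x')\le(w-w')\cdot(x-x')=x\cdot w-x'\cdot w-x\cdot w'\le Cs_q(x).$$
If $\eta=\eta_0$, this gives $\delta\le Cs_q(x)$. Otherwise it gives $\delta\le Cs_q(x)^\theta$, because $1+1/h=1/\theta$. This proves (16).

For sharpness, note that $s_q\le Cr_q$ on bounded sets. By Lemma 2.1, it follows that $E_\theta\cap\Omega\subset E^s_\theta$, while $\dim(E_\theta\setminus\Omega)\le n-1$. The map in part 1 of Theorem 3.1 with $\alpha=0$ therefore gives equality. Q.E.D.

## 5 Conclusions

For a map that is monotone on $\mathbb R^n$ and of class $C^\alpha$, the natural residual gives a local error bound with any exponent below $(1+\alpha)/2$ for all solvable problems outside a set of positive codimension. For $n\ge2$ we have found the smallest possible codimension, both with and without strong monotonicity. This gives a quantitative answer to the question raised in [8]. Local bounds of this kind are the ones used in convergence analyses such as [7].

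Three questions are not settled here. Our proofs use monotonicity on both sides of a face, and we do not know whether the same formulas hold for maps that are monotone only on the orthant. We have not determined the largest dimension of $E^s_\theta$ for $\alpha>0$. Finally, at $\theta=(1+\alpha)/2$ the set $E_\theta$ can have dimension $n$, and our estimates do not decide its Lebesgue measure.
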